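# Order-optimal MN-HSS iterations for generalized absolute value equations with a dominant symmetric part

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MN-HSS method for the generalized absolute value equation $Ax-B|x|=b$ applies Hermitian and skew-Hermitian splitting (HSS) steps to a shifted matrix $A+\Omega$. Its known convergence theorem restricts $\Omega$ and requires accurate inner solves. We first extend that theorem to weaker hypotheses. We then find the worst-case cost of the method, up to absolute constants, when the symmetric part of $A$ has its spectrum in $[m,\kappa m]$ with $m>0$, the skew-symmetric part is arbitrary, and $\|B\|_2\le(1-\delta)m$ with $0<\delta\le1/4$. With the best parameters for this class and the best constant number of inner steps, the asymptotic number of HSS steps per digit has order $\kappa^{1/2}/\delta$ for $\Omega=0$, order $\kappa^{1/3}/\delta+\sqrt{\kappa/\delta}$ for $\Omega=\omega I$, and order $1/\delta+\sqrt{\kappa/\delta}$ for $\Omega=\omega I+\theta A$, where $\omega,\theta\ge0$. A single inner step attains all three orders.

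**Keywords:** generalized absolute value equation; modified Newton-type method; HSS iteration; inexact iteration; worst-case convergence rate

**Mathematics Subject Classification:** 65F10, 65H10, 47H10

## 1. Introduction

We consider the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise. It goes back to Rohn [1], and the case $B=I$ is the absolute value equation (AVE) [2]. A linear complementarity problem (LCP) with matrix $Q$ can be written in this form with $A=Q+I$ and $B=Q-I$. See [3] for a survey.

Wang, Cao and Chen [4] introduced the modified Newton-type (MN) iteration

$$(A+\Omega)x^{(k+1)}=\Omega x^{(k)}+B|x^{(k)}|+b,\tag{1.2}$$

which is the Picard iteration when $\Omega=0$. If $A+\Omega$ is positive definite, (1.2) can be solved approximately by $l_k$ steps of the HSS method of Bai, Golub and Ng [5]. For $\Omega=0$ this is the Picard-HSS method of Bai and Yang [6], which Salkuyeh [7] applied to the AVE. For general $\Omega$ it is the MN-HSS method of Guo and Wu [8].

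Let $T$ be the HSS iteration matrix and $\|\cdot\|$ the 2-norm. Theorem 2.1 of [8] gives global convergence if $A+\Omega$ is positive definite,

$$\|A^{-1}B\|<1,\qquad \|(A+\Omega)^{-1}\|(\|B\|+\|\Omega\|)<1,\tag{1.3}$$

and $\liminf l_k\ge N$, where, in the form used in its proof,

$$\|T^s\|<\frac{1-\|(A+\Omega)^{-1}\|(\|B\|+\|\Omega\|)}{\|(A+\Omega)^{-1}\|(\|B\|+\|A\|)}\qquad\text{for all }s\ge N.\tag{1.4}$$

The analyses of Salkuyeh [7] and of Yu, Chen and Han [9] also require sufficiently accurate inner solves. Nonlinear HSS-like methods [6, 10, 11] avoid the inner loop by changing the algorithm. The experiments in [8] suggest that a shift can make MN-HSS faster than Picard-HSS, but (1.3) and (1.4) do not explain this.

We improve the theorem of Guo and Wu in three ways.

1. Theorem 2.1 contains their theorem and adds a bound for $N$ that need not grow with the skew-symmetric part. If $A$ is positive semidefinite, an explicit shift makes the second condition in (1.3) unnecessary (Corollary 2.2).
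2. If $\|B\|$ is less than the smallest eigenvalue of $(A+A^T)/2$, then one inner step suffices for $\Omega=A$ and for a suitable scalar shift, with explicit parameters and rates (Theorem 3.1).
3. Our main result, Theorem 4.1, gives matching upper and lower bounds on the class described in the abstract. The lower bounds hold for every HSS parameter and every constant number of inner steps. For example, if $\delta=1/\kappa\le1/4$, the best costs have order $\kappa^{3/2}$ for Picard-HSS, $\kappa^{4/3}$ for scalar shifts, and $\kappa$ for $\Omega=A$. Parameters from these families that satisfy (1.4) on a diagonal member of the class cost at least a constant times $\kappa^{3/2}$ (Remark 4.2).

Several ingredients are known. The weighted norm in Section 2 comes from [5]. With exact solves, shifts proportional to $A$ give the Douglas–Rachford method of Chen, Yu and Han [12], as noted in [9]. The one-step scheme with $\Omega=A$ has the form of Davis–Yin splitting [13]. The linear rates in [13, 14] require a monotone explicit term, and $-B|x|$ need not be monotone. The last step in the proof of Theorem 3.1 is the small-gain argument with exponential weights [15, 16].

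Section 2 treats general inner iteration counts, and Section 3 treats the one-step method. Section 4 constructs the examples that prove optimality. Section 5 concludes.

## 2. The MN-HSS method for solving GAVE under weaker conditions

A matrix is called positive (semi)definite if its symmetric part is. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. For any $x,x'$ there is $D\in\mathcal D$ with $|x|-|x'|=D(x-x')$. Write

$$A=K+Z,\qquad C=A+\Omega=H+S,$$

where $K,H$ are symmetric and $Z,S$ are skew-symmetric. Throughout, $H$ is positive definite and $\alpha>0$.

**Algorithm (MN-HSS [8]).** Given $x^{(k)}$, put $x^{(k,0)}=x^{(k)}$ and $c^{(k)}=\Omega x^{(k)}+B|x^{(k)}|+b$. For $j=0,\dots,l_k-1$, solve

$$\begin{cases}(\alpha I+H)x^{(k,j+\frac12)}=(\alpha I-S)x^{(k,j)}+c^{(k)},\\ (\alpha I+S)x^{(k,j+1)}=(\alpha I-H)x^{(k,j+\frac12)}+c^{(k)}.\end{cases}\tag{2.1}$$

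Set $x^{(k+1)}=x^{(k,l_k)}$.

Define

$$P=I+S/\alpha,\quad U=(\alpha I-S)(\alpha I+S)^{-1},\quad V=(\alpha I+H)^{-1}(\alpha I-H),\quad R=VU.$$

Then $U$ is orthogonal, $\|R\|=\|V\|=:\sigma<1$, $T=P^{-1}RP$, and $\|x\|\le\|Px\|$ for all $x$.

Let $x^*$ solve (1.1). Put $e^{(k)}=x^{(k)}-x^*$ and $y^{(k,j)}=P(x^{(k,j)}-x^*)$. Eliminating the half step gives, for some $D_k\in\mathcal D$,

$$y^{(k,j+1)}=Ry^{(k,j)}+2(\alpha I+H)^{-1}g^{(k)},\qquad g^{(k)}=(\Omega+BD_k)e^{(k)}.\tag{2.2}$$

For any vector $g^{(k)}$, the fixed point of this recursion is $PC^{-1}g^{(k)}$. Hence, with $G_D=C^{-1}(\Omega+BD)$,

$$e^{(k+1)}=G_{D_k}e^{(k)}+T^{l_k}(I-G_{D_k})e^{(k)}.\tag{2.3}$$

In the following theorem, alternative (a) is the argument of [8] with unsplit norms. Alternative (b) is the new bound.

**Theorem 2.1.** *Let $A+\Omega$ be positive definite and $\eta:=\max_{D\in\mathcal D}\|G_D\|<1$. Fix $\tau\in[0,1)$ and put $\gamma=\max_{D\in\mathcal D}\|P(G_D-\tau I)\|$. Then (1.1) has a unique solution $x^*$. The MN-HSS iterates converge to $x^*$ from every starting vector if $\liminf l_k\ge N$, where $N$ satisfies either of the following conditions:*

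*(a) $\eta+\|T^s\|\max_{D\in\mathcal D}\|I-G_D\|<1$ for all $s\ge N$;*

*(b) $\sigma^N\le\dfrac{1-\eta}{10(1+\gamma)}$.*

*In case (b), $\limsup_k\|e^{(k)}\|^{1/k}\le\frac12(1+\max\{\eta,\tau\})$.*

*Proof.* The map $x\mapsto C^{-1}(\Omega x+B|x|+b)$ is a contraction with constant $\eta$. This gives existence and uniqueness.

In case (a), since $T^s\to0$, the supremum of the left side over $s\ge N$ is less than one. Convergence follows from (2.3).

In case (b), use the norm

$$\Phi(e)=\max\Big\{\|e\|,\ \frac{1-\tau}{4(1+\gamma)}\|Pe\|\Big\}.$$

Let $\Phi(e)=1$, $l\ge N$, and $e^+=G_De+T^l(I-G_D)e$. Then

$$\|PT^l(I-G_D)e\|\le\sigma^l\big((1-\tau)\|Pe\|+\gamma\big)\le5(1+\gamma)\sigma^N\le\frac{1-\eta}2.$$

Therefore $\|e^+\|\le(1+\eta)/2$ and $\|Pe^+\|\le\tau\|Pe\|+\gamma+\frac12$. It follows that

$$\Phi(e^+)\le\max\Big\{\frac{1+\eta}2,\ \tau+\frac{1-\tau}4\Big\},$$

which proves the assertion. ∎

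We have $\eta\le\|C^{-1}\|(\|\Omega\|+\|B\|)$ and $I-G_D=C^{-1}(A-BD)$. Thus (1.3) and (1.4) imply $\eta<1$ and (a).

To apply (b), note that (2.2) gives $PC^{-1}=2(I-R)^{-1}(\alpha I+H)^{-1}$. For the usual parameter $\alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$ we have $1-\sigma=2\lambda_{\min}(H)/(\alpha+\lambda_{\min}(H))$. Hence $\|PC^{-1}\|\le1/\lambda_{\min}(H)$, and

$$\gamma\le\frac{\|\Omega-\tau C\|+\|B\|}{\lambda_{\min}(H)}.\tag{2.4}$$

With $\tau=0$, the resulting $N$ depends on $Z$ only through $\eta$. In contrast, the right side of (1.4) tends to zero if $\|Z\|\to\infty$ while $\|C^{-1}\|$, $\Omega$ and $B$ stay fixed.

**Corollary 2.2.** *Let $A$ be nonsingular and positive semidefinite, and let $\mu=\|A^{-1}B\|<1$. Take*

$$\omega=\frac{\sqrt{1-\mu^2}}{\|A^{-1}\|},\qquad \Omega=A+\omega I,\qquad \alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}.$$

*If $\liminf l_k\ge N$ and $\sigma^N\le(1-\mu^2)/\big(270(1+\|B\|/\omega)\big)$, then MN-HSS converges from every starting vector, and $\limsup_k\|e^{(k)}\|^{1/k}\le1-(1-\mu^2)/36$.*

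*Proof.* For every vector $v$, we have $\|B^Tv\|\le\mu\|A^Tv\|$ and $\omega^2\|v\|^2\le(1-\mu^2)\|A^Tv\|^2$. By the parallelogram law,

$$\begin{aligned}\|(\Omega+BD)^Tv\|^2&\le2\|\Omega^Tv\|^2+2\mu^2\|A^Tv\|^2\\&=\|C^Tv\|^2+\omega^2\|v\|^2-2(1-\mu^2)\|A^Tv\|^2\\&\le\|C^Tv\|^2-(1-\mu^2)\|A^Tv\|^2.\end{aligned}$$

Since $\|C^Tv\|\le3\|A^Tv\|$, we obtain $\eta^2\le1-(1-\mu^2)/9$, and so $1-\eta\ge(1-\mu^2)/18$. Also $\lambda_{\min}(H)\ge\omega$, so (2.4) with $\tau=1/2$ gives $\gamma\le\frac12+\|B\|/\omega$. Now apply Theorem 2.1(b). ∎

The corollary covers every LCP with positive definite $Q$. Condition (1.3) implies $\|B\|<\sigma_{\min}(A)$. It therefore fails for every $\Omega$ when $Q$ is symmetric positive definite and $\lambda_{\max}(Q)-\lambda_{\min}(Q)\ge2$. This includes the positive definite case of Example 1 in [8].

## 3. The one-step MN-HSS method for solving GAVE

For $0<m\le M$ and $0<\delta\le1$, let $\mathcal P(m,M,\delta)$ be the class of all equations (1.1), of any order, with

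$$mI\preceq K\preceq MI,\qquad\|B\|\le(1-\delta)m.$$

No condition is placed on $Z$. Put $\kappa=M/m$. Each of these equations has a unique solution, because $\|A^{-1}B\|\le1-\delta$.

**Algorithm (one-step MN-HSS, residual form).** Take $l_k=1$ in (2.1), that is,

$$x^{(k+1)}=x^{(k)}+2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}\big(b+B|x^{(k)}|-Ax^{(k)}\big).\tag{3.1}$$

As a baseline, take $\Omega=0$ and $\alpha=\sqrt{mM}$. The triangle inequality in (2.2) gives

$$\|Pe^{(k+1)}\|\le\Big(1-\frac{2\delta}{1+\sqrt\kappa}\Big)\|Pe^{(k)}\|.\tag{3.2}$$

The next theorem shows that a shift permits much smaller values of $\alpha$, and hence a better rate when $\delta$ is small and $\kappa$ is large.

**Theorem 3.1.** *Let (1.1) belong to $\mathcal P(m,M,\delta)$. Suppose that either*

*(i) $\Omega=A$ and $\alpha\ge2m$, or*

*(ii) $\Omega=\alpha I$ and $\alpha\ge2m\kappa^{1/3}$.*

*Then, for every starting vector, the iterates (3.1) satisfy*

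$$\|e^{(k)}\|\le\frac{4(\alpha+M)}{\delta m}\,(1+\nu)^{-k/2}\,\|Pe^{(0)}\|,\qquad\nu=\frac18\min\Big\{\frac{\delta m}\alpha,\frac\alpha M\Big\}.\tag{3.3}$$

*Proof.* Put $(a,s)=(\alpha/2,0)$ in case (i), and $(a,s)=(2\alpha,1)$ in case (ii). Let

$$X=K/a,\quad Y=S/\alpha,\quad t_0=m/a,\quad t_1=M/a,\quad\beta=(1-\delta/2)t_0.$$

In both cases, (3.1) becomes

$$L_1e^{(k+1)}=L_0e^{(k)}+u_k,\qquad\|u_k\|\le(1+s)(1-\delta)t_0\|e^{(k)}\|,\tag{3.4}$$

where $L_1=(I+X)(I+Y)$, $L_0=I-sX+XY$, and $u_k=(1+s)BD_ke^{(k)}/a$.

We have $t_0\le1$ and $\nu\le\frac14\min\{\delta t_0,1/t_1\}$. Thus, for $t\in[t_0,t_1]$,

$$\nu(1+t^2)\le2\nu+2\nu t_1(t-t_0)\le t-\beta.\tag{3.5}$$

*Step 1: $L_1-\zeta L_0$ is nonsingular for $|\zeta|^2\le1+\nu$.* Put $\xi=1-\zeta$ and $d=|\xi|^2$. Then $L_1-\zeta L_0=p(X)+q(X)Y$, where

$$p(t)=(1+s)t+\xi(1-st),\qquad q(t)=1+\xi t.$$

Using $2\operatorname{Re}\xi=d-(|\zeta|^2-1)$, we find

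$$2\operatorname{Re}(p\bar q)=2(1+s)t+d(1+t)\big(1+(1-s)t\big)-(|\zeta|^2-1)\big(1-st+(1+s)t^2\big).$$

The last factor lies between $0$ and $2(1+t^2)$. By (3.5), on $[t_0,t_1]$,

$$2\operatorname{Re}(p\bar q)\ge2st+2\beta+d(1+t)\big(1+(1-s)t\big)>0.\tag{3.6}$$

So $q(X)$ is invertible, and $q(X)^{-1}p(X)+Y$ has a positive definite Hermitian part. This proves Step 1.

*Step 2: on the circle $|\zeta|^2=1+\nu$,*

$$\|(L_1-\zeta L_0)x\|\ge(1+s)\beta\|x\|\qquad(x\in\mathbb C^n).\tag{3.7}$$

On this circle, $|q|^2=1+dt(1+t)-\nu t\le1+dt(1+t)$. We claim that some $\phi>0$, depending on $\zeta$ but not on $t$, satisfies

$$2\operatorname{Re}(p\bar q)\ge(1+s)\beta\big(\phi|q|^2+\phi^{-1}\big)\qquad(t_0\le t\le t_1).\tag{3.8}$$

In case (i), take $\phi=1$. Then (3.8) follows from (3.6) and $\beta\le1$.

In case (ii), take $\phi=4\beta/(4\beta+d)$. Then $\phi\le1$ and $\phi d\le4\beta$. The right side of (3.8) is at most $4\beta+d/2+2\beta\phi\,d\,t(1+t)$. By (3.6), it suffices to prove

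$$2\beta\phi\,d\,t(1+t)\le2(t-\beta)+\tfrac12d(1+t).$$

If $4\beta t\le1$, the left side is at most $\frac12d(1+t)$. Suppose instead that $4\beta t>1$. The assumption on $\alpha$ gives $\beta\le1/4$ and $\beta^2t_1\le1/64$. Hence $t>1$, and the left side is at most

$$16\beta^2t^2\le t/4\le2(t-\beta).$$

This proves (3.8).

Now let $x\ne0$ and $w=(q(X)^*)^{-1}x$. Since $\operatorname{Re}x^*Yx=0$, dividing (3.8) by $2|q|^2$ and applying the spectral theorem to $X$ gives

$$\operatorname{Re}w^*(L_1-\zeta L_0)x\ge\frac{(1+s)\beta}2\big(\phi\|x\|^2+\phi^{-1}\|w\|^2\big)\ge(1+s)\beta\|x\|\|w\|.$$

The Cauchy–Schwarz inequality yields (3.7).

*Step 3: the nonlinear recursion.* Fix $k$ and define

$$E(\zeta)=(L_1-\zeta L_0)^{-1}\Big(L_1e^{(0)}+\sum_{j<k}u_j\zeta^{j+1}\Big).$$

By Step 1, $E$ is analytic on a neighbourhood of the disc $|\zeta|^2\le1+\nu$. By (3.4), its first $k+1$ Taylor coefficients are $e^{(0)},\dots,e^{(k)}$. Put $\Sigma=\big(\sum_{j\le k}(1+\nu)^j\|e^{(j)}\|^2\big)^{1/2}$. Parseval's identity on the boundary circle, together with (3.7) and (3.4), gives

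$$(1+s)\beta\,\Sigma\le\|L_1e^{(0)}\|+\sqrt{1+\nu}\,(1+s)(1-\delta)t_0\,\Sigma.$$

Since $\nu\le\delta/4$, we have $\beta-\sqrt{1+\nu}(1-\delta)t_0\ge\delta t_0/4$. Consequently,

$$\Sigma\le\frac{4(1+t_1)}{(1+s)\delta t_0}\|Pe^{(0)}\|\le\frac{4(\alpha+M)}{\delta m}\|Pe^{(0)}\|,$$

and (3.3) follows. ∎

## 4. Worst-case examples

Fix the class $\mathcal P(m,M,\delta)$. Consider MN-HSS with $\Omega=\omega I+\theta A$, where $\omega,\theta\ge0$, and with a constant inner count $l_k=l$. The four parameters may depend on $m,M,\delta$, but not on the individual equation. Define

$$\varrho=\sup\ \limsup_{k\to\infty}\|e^{(k)}\|^{1/(kl)},\qquad \mathcal C(\omega,\theta,\alpha,l)=\frac1{1-\varrho}.$$

The supremum is over the class and all starting vectors, and $\mathcal C=\infty$ if $\varrho\ge1$. Thus $\varrho$ is the worst convergence factor per HSS step, and $\mathcal C$ measures the asymptotic number of HSS steps per digit. We write $\asymp$ for equality up to absolute positive constant factors.

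**Theorem 4.1.** *Let $\kappa=M/m\ge1$ and $0<\delta\le1/4$. Then*

$$\begin{aligned}\inf_{\alpha,l}\ \mathcal C(0,0,\alpha,l)&\asymp\frac{\kappa^{1/2}}\delta,\\ \inf_{\omega,\alpha,l}\ \mathcal C(\omega,0,\alpha,l)&\asymp\frac{\kappa^{1/3}}\delta+\sqrt{\frac\kappa\delta},\\ \inf_{\omega,\theta,\alpha,l}\ \mathcal C(\omega,\theta,\alpha,l)&\asymp\frac1\delta+\sqrt{\frac\kappa\delta}.\end{aligned}$$

*These orders are attained with $l=1$ and, respectively,*

- *$\Omega=0$ and $\alpha=m\sqrt\kappa$;*
- *$\Omega=\alpha I$ and $\alpha=m(2\kappa^{1/3}+\sqrt{\kappa\delta})$;*
- *$\Omega=A$ and $\alpha=m(2+\sqrt{\kappa\delta})$.*

*Proof.* The first upper bound follows from (3.2). For the other two, Theorem 3.1 gives

$$\mathcal C\le\frac4\nu=32\max\Big\{\frac\alpha{\delta m},\frac M\alpha\Big\},$$

and we insert the stated values of $\alpha$.

The lower bounds come from three examples. Scale the equation so that $m=1$, and put

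$$\lambda=1+\theta+\omega,\quad\Lambda=(1+\theta)\kappa+\omega,\quad v=\frac{\alpha-\lambda}{\alpha+\lambda},\quad r=\frac{\Lambda-\alpha}{\Lambda+\alpha},\quad h=\max\{\alpha,l\lambda\}.$$

We may use complex matrices, with Hermitian parts in place of symmetric parts. Indeed, identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves norms, adjoints and the bounds on $K$.

Suppose that the linear map (2.3) with $D_k=I$ has an eigenpair $(z,e)$ with $|z|\le1$. In the real representation, choose $x^*$ with all entries greater than $\|e\|$. Set $b=(A-B)x^*$ and $x^{(0)}=x^*+e$. The outer iterates stay positive, and $e^{(k)}=z^ke$. Hence

$$\varrho\ge|z|^{1/l}.\tag{4.1}$$

We also need a test for $z=-1$ when $\theta=0$. Every unitary $U$ without the eigenvalue $-1$ arises from $Z=S=\alpha(I-U)(I+U)^{-1}$, and then $P^{-1}=(I+U)/2$. Define

$$\Gamma=(I+U)(I+R^l)^{-1}\sum_{j=0}^{l-1}R^j\,(\alpha I+H)^{-1}.$$

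By (2.2), an outer step with $g=(\omega I+B)e$ maps $e$ to $-e$ exactly when $e=-\Gamma g$. Therefore

$$e=-\Gamma g\ne0\quad\text{and}\quad\|g-\omega e\|\le\tfrac34\|e\|\qquad\Longrightarrow\qquad\varrho\ge1,\tag{4.2}$$

because $B=(g-\omega e)e^*/\|e\|^2$ then has norm at most $3/4\le1-\delta$.

**Example 1 (all shifts).** Take $A=1$ and $B=1-\delta$. The eigenvalue is $z=1-(1-v^l)\delta/\lambda$. Since

$$0<1-v^l\le\min\{2,l(1-v)\}\le2l\lambda/h,$$

we have $0<1-z\le2l\delta/h\le1/2$. Thus $\ln z\ge-4l\delta/h$, and (4.1) gives $\mathcal C\ge h/(4\delta)$.

Next suppose that $\alpha<\kappa$. Take $A=\kappa+\mathrm it$ and $B=0$, and let $t\to\infty$. Then $T\to r\in(0,1)$, and

$$z\to1-\frac{1-r^l}{1+\theta}\in[r^l,1).$$

Hence $\varrho\ge r\ge1-2\alpha/\kappa$, so $\mathcal C\ge\kappa/(2\alpha)$. This last bound is trivial if $\alpha\ge\kappa$. Since $h\ge\alpha$, the two bounds give

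$$\mathcal C\ge\max\Big\{\frac h{4\delta},\ \sqrt{\frac\kappa{8\delta}}\Big\}.\tag{4.3}$$

**Example 2 (scalar shifts).** Let $\theta=0$. We prove that, for an absolute constant $c_1>0$,

$$\varrho<1\quad\Longrightarrow\quad l\lambda(\alpha+\lambda)^2\ge c_1\kappa.\tag{4.4}$$

Suppose that $\varepsilon=l\lambda(\alpha+\lambda)^2/\kappa$ is small. Then $\alpha<\kappa$ and $0<r<1$. All constants in $O(\cdot)$ below are absolute.

Choose an even integer $J$ with $4\lambda^2+1\le J\le7\lambda^2$, and let $n=Jl$. In the standard basis $f_0,\dots,f_{n-1}$, set

$$K=\operatorname{diag}(1,\kappa,\dots,\kappa),\qquad Uf_j=-f_{j+1}\ \ (j<n-1),\qquad Uf_{n-1}=f_0.$$

Since $(-U)^n=-I$, the number $-1$ is not an eigenvalue of $U$. We have $Rf_j=rf_{j+1}$ for $j<n-1$ and $Rf_{n-1}=vf_0$, so $R^n=vr^{n-1}I$. As $J$ is even,

$$\Gamma=\frac{(I+U)\Psi(\alpha I+H)^{-1}}{1-vr^{n-1}},\qquad \Psi=\sum_{j=0}^{n-1}(-1)^{\lfloor j/l\rfloor}R^j.$$

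The powers in $\Psi$ occupy distinct cyclic diagonals. So every entry of $(I+U)\Psi$ has modulus at most $2$. Moreover, $1-r^n\le2n\alpha/\kappa\le7\varepsilon(1-v)$, which gives

$$r^n=1-O(\varepsilon),\qquad1-vr^{n-1}=(1+O(\varepsilon))\frac{2\lambda}{\alpha+\lambda}.$$

The $j$th entry of $\Psi f_0$ is $(-1)^{\lfloor j/l\rfloor}r^j$. Hence $(I+U)\Psi f_0$ has entries of modulus at least $2r^n$ at the positions $l,2l,\dots,(J-1)l$. Its entry at position $0$ is $1-r^{n-1}$. Since $J-1\ge4\lambda^2$ and $\omega<\lambda$,

$$\|\Gamma f_0\|\ge2-O(\varepsilon),\qquad\omega|f_0^T\Gamma f_0|=O(\varepsilon).$$

Let $\Pi=I-f_0f_0^T$. Every entry of $\Gamma\Pi$ is $O((\alpha+\lambda)/(\lambda\kappa))$. Multiplying by $n$ bounds the matrix norm, and multiplying by $\sqrt n$ bounds the norm of a row. Since $n\le7\lambda^2l$,

$$\omega\|\Gamma\Pi\|=O(\varepsilon),\qquad\omega^2\|f_0^T\Gamma\Pi\|=O(\varepsilon).$$

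For small $\varepsilon$, the equation $e=-\Gamma(f_0+\omega\Pi e)$ therefore has a solution, and $\|e\|\ge2-O(\varepsilon)$. With $g=f_0+\omega\Pi e$,

$$\|g-\omega e\|=|1-\omega f_0^Te|\le1+O(\varepsilon)+O(\varepsilon)\|e\|\le\tfrac34\|e\|.$$

By (4.2), $\varrho\ge1$. This proves (4.4).

**Example 3 (no shift).** Let $\omega=\theta=0$, so that $h=\max\{\alpha,l\}$. We prove that, for an absolute constant $c_2>0$,

$$\varrho<1\quad\Longrightarrow\quad h^2\ge c_2\kappa.\tag{4.5}$$

Suppose that $\varrho<1$ and that $\varepsilon=h^2/\kappa$ is small. By (4.4), $l(\alpha+1)^2\ge c_1h^2/\varepsilon$. Since $l\le h^2$, this forces $\alpha\ge1$, and then $4l\alpha^2\ge c_1h^2/\varepsilon$. Put $J=\lceil\varepsilon^{-1/2}h^2/\alpha^2\rceil$. For small $\varepsilon$,

$$\varepsilon^{-1/2}\le J\le\frac l4,\qquad\frac{J\alpha^2}\kappa\le2\sqrt\varepsilon,\qquad\frac l{\alpha\sqrt J}\le\varepsilon^{1/4}.\tag{4.6}$$

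Also $0\le v<r<1$, and $\Delta=r-v$ satisfies $1\le(\alpha+1)\Delta\le2$.

For $0\le j<l$, let $\psi_j=\pi(j+\frac12)/l$ and $w_j=\exp(2\mathrm i\psi_j)$. These are the roots of $w^l=-1$. On $\mathbb C^J$, take

$$f=J^{-1/2}(1,\dots,1)^T,\qquad W=\operatorname{diag}(w_0,\dots,w_{J-1}),$$

$$K=ff^*+\kappa(I-ff^*),\qquad U=(2ff^*-I)W.$$

Then $R=(rI-\Delta ff^*)W$, $f^*U=f^*W$, and $f^*R=vf^*W$. For $x_j=(w_jI-R)^{-1}f$, the rank-one structure gives

$$F_j:=\Delta f^*Wx_j=\frac{\Delta\varphi_j}{1+\Delta\varphi_j},\qquad\varphi_j=\frac1J\sum_{i=0}^{J-1}\frac{w_i}{w_j-rw_i},$$

and $w_jf^*x_j=1+vf^*Wx_j$. We use the partial fraction expansion

$$\frac{1+t+\dots+t^{l-1}}{1+t^l}=\sum_{j=0}^{l-1}\frac{2w_j}{l(1-w_j)}\,\frac1{w_j-t}.$$

Evaluating it at $t=R$ and at $t=0$ yields

$$f^*\Gamma f=\frac1{\alpha+1}+\frac1{(\alpha+1)\Delta}\sum_{j=0}^{l-1}a_jF_j,\tag{4.7}$$

where

$$a_j=\frac{2(v+w_j)}{l(1-w_j)}=\frac{v-1+\mathrm i(1+v)\cot\psi_j}l.$$

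*The terms with $j<J$.* Every summand $w_i/(w_j-rw_i)$ has real part at least $-1$. The summand with $i=j$ equals $1/(1-r)\ge\kappa/(2\alpha)$. Since $1/(2\alpha)\le\Delta\le1$, (4.6) gives

$$\operatorname{Re}(1+\Delta\varphi_j)\ge\frac\kappa{4\alpha^2J},\qquad|F_j-1|\le8\sqrt\varepsilon.$$

Here $\psi_j\le\pi/4$, so $|a_j|\le2\operatorname{Im}a_j$ and $\operatorname{Im}a_j\ge1/(4j+2)$. For small $\varepsilon$, therefore,

$$\operatorname{Im}\sum_{j<J}a_jF_j\ge(1-16\sqrt\varepsilon)\sum_{j<J}\frac1{4j+2}\ge\frac18\ln J.\tag{4.8}$$

*The terms with $j\ge J$.* If $d$ is the cyclic distance between $i$ and $j$ modulo $l$, then

$$|w_j-rw_i|\ge\tfrac12|w_j-w_i|\ge2d/l.$$

For fixed $i<J$, this distance is at least $d_i=\min\{i+1,J-i\}$, and each value occurs at most twice. Hence $\sum_{j\ge J}|w_j-rw_i|^{-2}\le l^2/d_i$. By Minkowski's inequality and (4.6),

$$\Big(\sum_{j\ge J}|\Delta\varphi_j|^2\Big)^{1/2}\le\frac{\Delta l}J\sum_{i<J}d_i^{-1/2}\le\frac{8l}{\alpha\sqrt J}\le8\varepsilon^{1/4}\le\frac12.$$

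Thus $\sum_{j\ge J}|F_j|^2\le1$. Also $|a_j|\le1/\min\{j+\frac12,\,l-j-\frac12\}$, so $\sum_j|a_j|^2\le\pi^2$. It follows that $|\sum_{j\ge J}a_jF_j|\le\pi$.

Combining this with (4.7) and (4.8), we obtain, for small $\varepsilon$,

$$\|\Gamma f\|\ge\tfrac12\big(\tfrac18\ln J-\pi\big)-1>2.$$

If $U$ has the eigenvalue $-1$, multiply it by a unimodular scalar close to $1$ to remove that eigenvalue. The strict inequality persists, because $\Gamma$ is continuous in $U$. Now (4.2) with $g=f$ gives $\varrho\ge1$, a contradiction. This proves (4.5).

**Completion of the proof.** We may assume $\varrho<1$. In all cases $h\ge1$. For scalar shifts, (4.4) gives $4h^3\ge c_1\kappa$. For $\Omega=0$, (4.5) gives $h^2\ge c_2\kappa$. Substituting these into (4.3) proves the three lower bounds. ∎

**Remark 4.2.** The gains in Theorem 4.1 cannot be obtained with accurate inner solves. Suppose that $\|T^l\|\le1/2$ for $A=\operatorname{diag}(1,\kappa)$. For this matrix, $\|T^l\|=\sigma^l$ and

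$$1-\sigma\le\min\{2\lambda/\alpha,\,2\alpha/\Lambda\}\le2\sqrt{\lambda/\Lambda}.$$

Since $l(1-\sigma)\ge1/2$, we get $l\lambda\ge\sqrt\kappa/4$. Then (4.3) gives $\mathcal C\ge\sqrt\kappa/(16\delta)$, whatever $\omega,\theta,\alpha$ are. For this $A$ and $B=(1-\delta)I$, the right side of (1.4) is at most $\delta/\kappa\le1/4$. The bound therefore applies to every such parameter choice allowed by Theorem 2.1 of [8] for this equation. One-step MN-HSS with $\Omega=A$ improves on it by a factor of order $\min\{\kappa^{1/2},\delta^{-1/2}\}$.

## 5. Conclusions

We have extended the convergence theorem for MN-HSS and found the order of its optimal worst-case cost on $\mathcal P(m,M,\delta)$ for $\delta\le1/4$. The factor multiplying $1/\delta$ is $\kappa^{1/2}$ without a shift, $\kappa^{1/3}$ with a scalar shift, and constant with $\Omega=A$. In each family, no constant number of inner steps improves on one step by more than an absolute factor.

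The one-step results require $\|B\|<\lambda_{\min}(K)$, which for nonsymmetric $A$ can be stronger than $\|B\|<\sigma_{\min}(A)$. Theorem 2.1 and Corollary 2.2 do not need this condition, but we do not claim that their inner counts are optimal. The lower bounds leave open what can be gained from varying inner counts, or from parameters tuned to an individual equation.
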